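\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optad}{\mathrm{opt}_{\mathrm{ad}}}
\newcommand{\cost}{\mathrm{cost}}

\title{Frugal Revision: Minimal Change in the Long Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restrained revision changes a plausibility ordering as little as an admissible operator can in one step. We ask which admissible operator changes it least over a whole sequence of inputs. We count the pairs of worlds whose relative order is altered and compare, up to an additive constant, with the best choices in hindsight. Natural, restrained and lexicographic revision all do unboundedly badly. We construct an admissible operator on finitely many enriched epistemic states, \emph{frugal revision}, which stays within a factor $O(r^2)$ of the optimum when each input has at most $r$ models, whatever the number $N$ of worlds. This order is optimal: for $r<N$ the first two Darwiche-Pearl postulates force a factor $r(r+1)/2$, even on an agent that knows its inputs in advance. For unrestricted inputs the best factor is exactly $N(N-1)/2$. Finally, a Darwiche-Pearl operator that acts on orderings alone, treats worlds symmetrically and creates no ties has factor $N^{\Omega(1)}$ from a linear ordering, already for $r=3$.
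\end{abstract}

\section{Introduction}
A rational agent should change its mind no more than it has to. In the theory of Alchourr\'on, G\"ardenfors and Makinson (1985) this principle governs a single change of beliefs. For iterated revision it is usually applied to the agent's plausibility ordering of the possible worlds. Natural revision (Boutilier, 1996) alters that ordering least among the operators of Darwiche and Pearl (1997), and lexicographic revision (Nayak, 1994) alters it most. Booth and Meyer (2006) argued for the smaller class of \emph{admissible} operators and identified its most conservative member, \emph{restrained revision}. They ended by asking for a principled way to choose an admissible operator at each step, and for operators between the two extremes. They also contended that such a choice calls for epistemic states richer than an ordering.

Later work has supplied intermediate operators and richer states. Examples are bounded revision (Rott, 2012) and the interval orderings of Booth and Meyer (2011) and Booth and Chandler (2020). In these, an extra parameter or structure determines how far the models of an input advance, and one still has to say how it should be chosen from step to step. Booth and Chandler (2017) argue from examples that an ordering is too poor a state, and Aravanis, Peppas and Williams (2019) show that the Darwiche-Pearl postulates allow policies that orderings cannot represent.

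In this paper we let minimal change itself make the choice. Restrained revision is minimal one step at a time, but a small change now may force many changes later. We therefore add up the changes along a sequence of inputs and compare the total with the least total possible in hindsight. Let $N$ be the number of worlds, and suppose each input has at most $r$ models. We prove three main results.
\begin{enumerate}
\item One admissible operator is within a factor $O(r^2)$ of the optimum for all $r$ at once, up to an additive constant (Theorem~\ref{T:frugal}).
\item No operator satisfying the Darwiche-Pearl postulates (C1) and (C2) achieves a better order. This remains so if it may randomise and is compared only with admissible rivals. For deterministic operators, arbitrary rivals and unrestricted inputs, the best factor is exactly $\binom N2$ (Theorem~\ref{T:price} and Corollary~\ref{C:tight}).
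\item For $r=3$, every symmetric Darwiche-Pearl operator on bare orderings that creates no ties loses a factor $N^{\Omega(1)}$ when started from a linear ordering (Theorem~\ref{T:positional}). Compared with these operators, enrichment lowers the factor from exponential in the number of atoms to a constant.
\end{enumerate}

The method of comparison is the competitive analysis of Sleator and Tarjan (1985). The closest technical work concerns online min-sum set cover (Fotakis et al., 2020), in which a list must keep some member of each requested set near its front. For that problem Bienkowski and Mucha (2023) obtained a randomised, and Basiak, Bienkowski and Tatarczuk (2023) a deterministic, ratio of $O(r^2)$. Those results do not answer our question. The algorithms let members of a request overtake one another, which is exactly what (C1) forbids. Their benchmark also pays at least one unit per request, whereas ours may pay nothing. We do borrow the use of dyadic scales from these papers, and the rounding threshold $1/r$ from the offline algorithm of Fotakis et al.\ (2021). Our weights are updated multiplicatively in the manner of Littlestone (1988). Fotakis et al.\ (2020) showed that one particular rule based on positions has a ratio growing with $N$; Theorem~\ref{T:positional} covers every such rule that obeys the postulates.

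Section~\ref{S:adm} recalls admissible revision and Section~\ref{S:long} sets out the criterion. Section~\ref{S:frugal} introduces frugal revision, and Section~\ref{S:price} shows that its factor has the optimal order. Section~\ref{S:pos} concerns the need for enrichment. Section~\ref{S:end} concludes with some open questions.

\subsection{Notation}
The language has $n\ge2$ atoms, and $V$ is the set of its $N=2^n$ valuations, or \emph{worlds}. Inputs are consistent sentences, which we identify with their non-empty sets of models $A\subseteq V$. A sequence of inputs has \emph{width} $r$ if each has at most $r$ models. An \emph{ordering} is a total preorder $\preceq$ on $V$, lower worlds being more plausible, and $\min(A,\preceq)$ is the set of lowest worlds of $A$. A set $P\subseteq S$ is an \emph{initial segment} of $S$ if $v\prec w$ for all $v\in P$ and $w\in S\setminus P$. We then call $S\setminus P$ a \emph{final segment} of $S$. The \emph{places} of a linear ordering are numbered $1,\dots,N$ from the bottom. For a function $\mu$ on worlds, $\mu(S)=\sum_{v\in S}\mu(v)$.

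\section{Admissible Revision}\label{S:adm}
Each epistemic state $\E$ has an ordering $\preceq_\E$ and may contain further information. An operator $*$ takes a state and an input to a state. Write $\preceq$ and $\preceq'$ for the orderings before and after revision by $A$. We use the postulates in their semantic forms.
\begin{description}
\item[(Min)] $\min(V,\preceq')=\min(A,\preceq)$.
\item[(CR1)] $\preceq$ and $\preceq'$ agree on $A$.
\item[(CR2)] $\preceq$ and $\preceq'$ agree on $V\setminus A$.
\item[(CR3)] If $v\in A$, $w\notin A$ and $v\prec w$, then $v\prec' w$.
\item[(CR4)] If $v\in A$, $w\notin A$ and $v\preceq w$, then $v\preceq' w$.
\item[(PR)] If $v\in A$, $w\notin A$ and $v\preceq w$, then $v\prec' w$.
\item[(UR)] No world in $A$ is tied in $\preceq'$ with a world outside $A$.
\end{description}
(Min) expresses the AGM postulates and is assumed throughout. (CR1)--(CR4) correspond to the postulates (C1)--(C4) of Darwiche and Pearl (1997), and define the \emph{DP-operators}. An operator is \emph{admissible} if it satisfies (CR1), (CR2) and (PR) (Booth \& Meyer, 2006; see also Jin \& Thielscher, 2005). (UR) corresponds to Booth and Meyer's further property (U).

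All our constructions use one kind of step.

\begin{definition}
Let $P$ be a non-empty initial segment of the input $A$. To \emph{promote} $P$ is to put it strictly below all other worlds, keeping its internal order. The other worlds keep their order, except that ties between $A$ and $V\setminus A$ are broken in favour of $A$.
\end{definition}

Restrained revision always promotes $\min(A,\preceq)$, and lexicographic revision always promotes $A$. The intermediate choices are akin to Rott's (2012) bounded revision. On linear orderings natural and restrained revision coincide. We say that a pair is \emph{reversed} when $w\prec v$ and $v\prec' w$.

\begin{lemma}\label{L:promote}
Promotion of $P$ satisfies (Min), (CR1), (CR2), (PR) and (UR). It creates no ties, and reverses $w\prec v$ only if $v\in P$ and $w\notin P$. If $U$ is an initial segment of $V$ before the step, then $U\cup P$ is one after it.
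\end{lemma}
\begin{proof}
As $P$ is a non-empty initial segment of $A$, it has the same lowest worlds as $A$ and already lies strictly below $A\setminus P$. This gives (Min) and (CR1). The other claims follow directly from the definition, the last because strict comparisons outside $P$ are kept.
\end{proof}

\section{Minimal Change in the Long Run}\label{S:long}
Let $d(\preceq,\preceq')$ be the number of unordered pairs of worlds on which two orderings differ. This is within a factor 2 of the distance of Kemeny (1959). At any one step restrained revision minimises $d$ among admissible operators, since each change it makes is required by (Min) or (PR).

Fix an initial state $\E$ with ordering $\preceq_0$ and a sequence $\Gamma=A_1,\dots,A_T$. A \emph{course} for $\Gamma$ is a sequence of orderings $\preceq_1,\dots,\preceq_T$ in which each step satisfies (Min). Its \emph{cost} is $\sum_t d(\preceq_{t-1},\preceq_t)$. It is \emph{admissible} if each step also satisfies (CR1), (CR2) and (PR). Let $\opt(\Gamma)$ be the least cost of a course and $\optad(\Gamma)$ the least cost of an admissible course. Let $\cost_*(\Gamma)$ be the cost of the course that the operator $*$ follows from $\E$.

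\begin{definition}
An operator $*$ is \emph{$\rho$-conservative} for width $r$, from $\E$, if there is a constant $b$ such that
\[\cost_*(\Gamma)\le\rho\cdot\opt(\Gamma)+b\]
for all $\Gamma$ of width $r$. It is \emph{weakly} $\rho$-conservative if this holds with $\optad$ in place of $\opt$.
\end{definition}

Since $\opt\le\optad$, the first property implies the second. The familiar operators have neither.

\begin{example}\label{Ex:suspects}
Our three leading suspects, in a linear ordering, are $u\prec v\prec w$. Witnesses tell us alternately that the culprit is in $\{v,w\}$ and that the culprit is in $\{u,w\}$. Natural and restrained revision swap $u$ and $v$ at every step and never come to suspect $w$. Lexicographic revision settles on $w$, but it too goes on swapping $u$ and $v$. Yet one admissible course passes to $v\prec w\prec u$, then to $w\prec v\prec u$, and changes nothing afterwards. Its cost is 3. So none of the three operators is weakly $\rho$-conservative for width 2 from this state, for any $\rho$.
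\end{example}

A first remedy is suggested by the marking algorithms for paging (Fiat et al., 1991). \emph{Marking revision} adds to the state a set $P$, initially empty. On input $A$ it replaces $P$ by $P\cap A$ if this is non-empty. Otherwise it opens a new \emph{round} and replaces $P$ by $A$. In both cases it then promotes $P$.

\begin{proposition}\label{P:marking}
Marking revision is admissible and $\binom N2$-conservative for unrestricted inputs. If all the inputs have a common model, its cost is at most $2\binom N2$.
\end{proposition}
\begin{proof}
After each step $P$ is an initial segment of $V$, so $P\cap A$ is an initial segment of the next input $A$, and Lemma~\ref{L:promote} gives admissibility. At most $\binom N2$ ties are ever broken. Regard the worlds outside the first input of a round as leaving $P$ at that step. Within the round, a pair can be reversed only when one member leaves $P$ and the other stays, hence at most once. So $R$ rounds cost at most $\binom N2(R+1)$.

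The inputs of a round, together with the first input of the next round, have no common model. Every course must therefore change its ordering after the first of these inputs and no later than the last. Hence $R\le\opt(\Gamma)+1$. If all inputs have a common model, there is only one round.
\end{proof}

The factor $\binom N2$ turns out to be optimal for unrestricted inputs. But it is exponential in $n$, and for specific inputs we would like a factor that does not depend on the language at all.

\section{Frugal Revision}\label{S:frugal}
By (CR1), a world can be promoted only together with all models of the input that lie below it. The agent must judge when a promising world is worth this expense. For that purpose we give each world a weight, kept separately from the ordering.

For $0\le i<n$ each world $v$ has a counter $c_i(v)\in\{0,1,\dots,2^{i+1}\}$. Put
\[\mu_i(v)=\prod_{j=i}^{n-1}2^{-c_j(v)/2^j},\qquad \mu_n(v)=1,\qquad \mu=\mu_0 .\]
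Thus $\mu\le\mu_1\le\dots\le\mu_n$. We maintain the condition
\begin{description}
\item[(Cap)] $\mu_i(V)\le16\cdot2^i$ for $0\le i\le n$.
\end{description}
Initially all counters are maximal. Then $\mu_i(V)=2^n4^{i-n}\le2^i$, so (Cap) holds.

A \emph{tick} on a set $S$ with $\mu(S)<1$, possibly empty, has two stages.
\begin{enumerate}
\item Each $v\in S$ subtracts 1 from its non-zero counter of least index. There is such a counter because $\mu(v)<1$.
\item For $i=n-1,\dots,0$ in turn, and as long as $\mu_i(V)>16\cdot2^i$, add 1 to every counter $c_i(v)$ that is not maximal. Each such simultaneous addition is an \emph{$i$-sweep}.
\end{enumerate}

\begin{lemma}\label{L:ticks}
A tick terminates and preserves (Cap). Consider $\tau$ successive ticks starting from (Cap). Let $F_i$ be the total increase of $\mu_i(V)$ in their first stages, and let $\sigma_i$ be the number of $i$-sweeps. Then
\[\sum_{i<n}2^iF_i\le2\tau\qquad\text{and}\qquad\sum_{i<n}2^i\sigma_i\le\frac\tau2+\frac43N^2 .\]
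Repeated ticks on a non-empty set $A$ reach $\mu(A)\ge1$ after finitely many ticks.
\end{lemma}
\begin{proof}
Let $\Psi=\sum_{i<n}2^i\mu_i(V)$. Under (Cap), $\Psi\le\frac{16}3N^2$. Suppose that in a first stage $v$ decrements $c_j(v)$. For $i\le j$ the weight $\mu_i(v)$ equalled $\mu(v)$, and it is multiplied by $2^{1/2^j}\le1+2^{-j}$. For $i>j$ it is unchanged. So $v$ adds at most $\mu(v)2^{-j}\sum_{i\le j}2^i\le2\mu(v)$ to $\Psi$. The stage adds at most $2\mu(S)<2$, which proves the first inequality.

When an $i$-sweep occurs, $\mu_{i+1}(V)\le32\cdot2^i$. Worlds with $c_i$ maximal have $\mu_i=\mu_{i+1}/4$, so they contribute at most $8\cdot2^i$ to $\mu_i(V)$. The others contribute more than $8\cdot2^i$, and their weights are multiplied by $2^{-1/2^i}\le1-2^{-i-1}$. Thus $\mu_i(V)$ falls by more than 4. No weight rises, and weights of index above $i$ are unchanged. It follows that the tick terminates with (Cap) restored. As each $i$-sweep lowers $\Psi\ge0$ by at least $4\cdot2^i$, the second inequality follows too.

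Finally, fix $v\in A$. The sum of its counters loses 1 in each tick on $A$ and gains at most 1 in each sweep. By the second inequality it would become negative if the ticks went on for ever.
\end{proof}

\begin{definition}
A state of \emph{frugal revision} consists of an ordering, the counters, and two sets of worlds $M$ and $P$. An initial state has any ordering, maximal counters and $M=P=\emptyset$. On input $A$:
\begin{description}
\item[(F1)] If $\mu(M\cap A)\ge1$, replace $M$ by $M\cap A$ and $P$ by $P\cap A$.
\item[(F2)] Otherwise open a new \emph{round}. Tick once on $M\cap A$, and then tick on $A$ as long as $\mu(A)<1$. Put $M=A$. Let $P$ be the largest of the initial segments of $A$ that maximise $\mu(P)-|P|/|A|$.
\end{description}
In both cases, promote $P$.
\end{definition}

So $M$ is the conjunction of the inputs of the current round. In (F2), each promoted world earns its weight and is charged $1/|A|$. There are finitely many states, and a state and an input determine the whole next state.

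\begin{lemma}\label{L:segment}
Frugal revision is well defined, is admissible and satisfies (UR). When $P$ is chosen in (F2), every final segment $Q$ of $P$ has $\mu(Q)\ge|Q|/|A|$.
\end{lemma}
\begin{proof}
In (F2) consider the additive function $\theta(S)=\mu(S)-|S|/|A|$. As $\theta(A)\ge0=\theta(\emptyset)$, the largest maximiser $P$ is non-empty. If $Q$ is a final segment of $P$, then $P\setminus Q$ is an initial segment of $A$, so $\theta(Q)\ge0$. Likewise $\theta(A\setminus P)\le0$, which gives $\mu(M\setminus P)<1$.

This last inequality persists under (F1), which leaves the weights alone and intersects both sets with $A$. After (F1) we have $\mu(M)\ge1$, so $P$ is still non-empty. It is an initial segment of $A$ because the previous $P$ was an initial segment of $V$. Now apply Lemma~\ref{L:promote}.
\end{proof}

The next lemma bounds the number of ticks by the optimal cost, with no dependence on the width.

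\begin{lemma}\label{L:opt}
On any sequence $\Gamma$, frugal revision makes $\tau\le12(\opt(\Gamma)+N^2)$ ticks.
\end{lemma}
\begin{proof}
Take an optimal course and break all its ties by one fixed linear order. A pair that is unchanged in the course is unchanged after this refinement. So the refined orderings are connected by at most $\opt=\opt(\Gamma)$ swaps of adjacent worlds in all, and at time $t$ the world in place 1 belongs to $A_t$. At each time, perform these swaps first and the ticks afterwards. Let $\pi(v)$ be the current place of $v$, and put
\[\varphi_i(p)=\min\{1,\max\{0,2-p/2^i\}\},\qquad \Phi=\sum_{i<n}\sum_{v\in V}c_i(v)\,\varphi_i(\pi(v)).\]
We have $\sum_p\varphi_i(p)\le\frac32 2^i$. Hence $0\le\Phi\le N^2-1$, and an $i$-sweep adds at most $\frac32 2^i$ to $\Phi$. By Lemma~\ref{L:ticks} all sweeps together add at most $\frac34\tau+2N^2$.

A swap of places $p$ and $p+1$ adds at most 2 to $\Phi$. Indeed $\varphi_i(p)-\varphi_i(p+1)$ is $2^{-i}$ if $2^i\le p<2^{i+1}$ and is 0 otherwise, while $c_i\le2^{i+1}$.

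The first stage of a tick never raises $\Phi$. Call a tick on $S$ \emph{good} if $S$ contains the world in place 1. Its first stage then lowers $\Phi$ by at least 1, since $\varphi_i(1)=1$ for all $i$. Ticks on the current input are good. The tick on $M\cap A$ that opens a round, other than the first round, is good unless a swap has occurred after the opening of the previous round. So at most $\opt+1$ ticks are not good, and
\[\tau-\opt-1\le(N^2-1)+2\,\opt+\tfrac34\tau+2N^2 .\]
Rearranging gives the claim.
\end{proof}

\begin{theorem}\label{T:frugal}
Frugal revision is admissible. From every initial state, for every $r$ and every $\Gamma$ of width $r$,
\[\cost_*(\Gamma)\le6600\,r^2\,(\opt(\Gamma)+N^2).\]
\end{theorem}
\begin{proof}
Admissibility is in Lemma~\ref{L:segment}. Let $\tau$ be the number of ticks, which is at least the number of rounds. At most $N^2/2$ ties are ever broken. The (F1) steps of a round reverse only pairs inside the set $P$ chosen at its opening, each at most once, as in Proposition~\ref{P:marking}. These reversals number at most $r^2\tau/2$ in all.

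It remains to count the reversals at openings. Let $P_t$ be the set promoted at the opening of round $t$. Charge each $v\in P_t$ its \emph{height}, the number of worlds strictly below it just before the promotion. The charges cover all these reversals. Put $K_i=32r2^i$. Charges smaller than $K_0$ total at most $32r^2\tau$. Every other charge lies in $[K_i,2K_i)$ for some $i$ with $K_i<N$, and then $i<n$.

Fix such an $i$. Divide the rounds into consecutive \emph{epochs}, ending an epoch with the first round at which the union of its sets $P_t$ has at least $K_i$ members. The last epoch may be incomplete. Each union has at most $K_i+r\le2K_i$ members. At the opening of round $t$, let $U$ be the union of the earlier sets of its epoch. Then $|U|<K_i$, and by Lemma~\ref{L:promote} the set $U$ is an initial segment of $V$. This has two consequences.

First, members of $U$ have height less than $K_i$. So each world receives a charge in $[K_i,2K_i)$ at most once per epoch, and these charges total at most $4K_i^2$ per epoch.

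Second, $Q_t=P_t\setminus U$ is a final segment of $P_t$. By Lemma~\ref{L:segment}, $\mu_i(Q_t)\ge\mu(Q_t)\ge|Q_t|/r$ at the moment $P_t$ is chosen. Over a complete epoch these weights add up to at least $K_i/r=32\cdot2^i$. The sets $Q_t$ are disjoint, and $\mu_i(V)\le16\cdot2^i$ when the epoch begins. So the epoch contributes at least $16\cdot2^i$ to $F_i$.

The charges in $[K_i,2K_i)$ therefore total at most
\[4K_i^2\Bigl(\frac{F_i}{16\cdot2^i}+1\Bigr)=256\,r^2\,2^iF_i+4K_i^2 .\]
By Lemma~\ref{L:ticks} the sum over all $i$ with $K_i<N$ is at most $512r^2\tau+\frac{16}3N^2$. Altogether $\cost_*(\Gamma)\le545r^2\tau+6N^2$, and Lemma~\ref{L:opt} completes the proof.
\end{proof}

\section{The Price of the Darwiche-Pearl Postulates}\label{S:price}
(C1) and (C2) forbid changes, so they look like allies of minimal change. In the long run they can compel an agent to keep rearranging worlds that it has no use for.

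Take distinct worlds $j_1,\dots,j_m,z,z'$ and put
\[D_i=\{j_i,\dots,j_m,z\}\quad(1\le i\le m+1),\qquad D'_i=\{j_1,\dots,j_i,z'\}\quad(0\le i\le m).\]
Thus $D_{m+1}=\{z\}$ and $D'_0=\{z'\}$. A \emph{period} is the sequence $D_1,\dots,D_{m+1},D'_m,\dots,D'_0$, which has width $m+1$. Say that $j_i$ is \emph{caught} if it is the unique lowest world of $D_i$.

\begin{lemma}\label{L:trap}
If $t$ of the worlds $j_i$ are caught, then $H$ successive periods cost at least $(2H-1)\binom{t+2}2$ in any course that satisfies (CR1) and (CR2).
\end{lemma}
\begin{proof}
Let $j_i$ be caught. The inputs before $D_i$ contain $D_i$, so $j_i$ stays caught by (CR1). The input $D_i$ then makes it the unique lowest world of $V$, and hence of $D'_i$. Each input between $D_i$ and $D'_i$ either is disjoint from $D'_i$ or contains it. By (CR2) and (CR1) these inputs keep the order on $D'_i$, so $D'_i$ again makes $j_i$ the unique lowest world. The remaining inputs are disjoint from $D_i$. By (CR2), $j_i$ is still caught when the period ends.

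Thus each of the $t$ worlds, and each of $z$ and $z'$, is the unique lowest world at a fixed point of every period. Any two of them change their relative order at least $2H-1$ times.
\end{proof}

A \emph{randomised} operator is a probability distribution over operators. We assess it by its expected cost on sequences fixed in advance.

\begin{theorem}\label{T:price}
Fix any initial ordering.
\begin{enumerate}
\item Let $1\le r<N$. There are a constant $b$ and sequences $\Gamma_H$ of width $r$, for $H\ge1$, with $\opt(\Gamma_H)\le2H+b$, on which every course satisfying (CR1) and (CR2) costs at least $(2H-1)\binom{r+1}2$.
\item Let $2\le r\le N/2$. If an operator satisfying (CR1) and (CR2) is weakly $\rho$-conservative for width $r$, then $\rho\ge\binom{r+1}2$. For a randomised such operator, $\rho\ge\frac14\binom{r+1}2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $m=r-1$.

(1) Let $\Gamma_H$ consist of $\{j_m\},\dots,\{j_1\}$ followed by $H$ periods. By (Min) and (CR2) the singletons leave every $j_i$ caught, so Lemma~\ref{L:trap} gives the lower bound. For the upper bound use restrained revision, except that at the first input $\{z\}$ the world $z'$ is put alone directly above $z$. From then on $z$ and $z'$ are the two lowest worlds, and each period costs 2.

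(2) Take $2r$ distinct worlds $z,z',a_1,b_1,\dots,a_m,b_m$. Begin with singleton inputs that make $z\prec z'\prec a_1\prec b_1\prec\dots\prec a_m\prec b_m$ an initial segment. Continue with
\[\{z,b_1\},\dots,\{z,b_m\},\qquad\text{and then}\qquad\{a_m,b_m\},\dots,\{a_1,b_1\}.\]
Finally choose $j_i\in\{a_i,b_i\}$ for each $i$ and append $H$ periods.

For every choice there is an admissible course of cost $2H$ plus a constant. It uses restrained revision, except that at the input $\{z,b_i\}$ it swaps $a_i$ and $b_i$ if $j_i=a_i$. Then $j_i$ is the higher member of its pair, and the input $\{a_i,b_i\}$ promotes only its partner. So $z$ and $z'$ remain below every $j_i$, and each period after the first costs 2.

Now consider the operator. Suppose $j_i$ is one of its lowest worlds just after the input $\{a_i,b_i\}$. Then $j_i$ is caught, because its partner is not in $D_i$. It stays caught until the periods begin, since the intervening inputs are disjoint from $D_i$. For a deterministic operator we choose every $j_i$ in this way and apply Lemma~\ref{L:trap}.

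For a randomised operator choose the $j_i$ independently and uniformly. Any one of them is caught with probability at least $\frac12$, and any two with probability at least $\frac14$. Hence for some fixed choice the expectation of $\binom{t+2}2$ is at least $\frac14\binom{m+2}2$. In both cases let $H\to\infty$.
\end{proof}

The first part holds even for an agent that knows the whole sequence beforehand. The cheap course in its proof departs from restrained revision just once. Theorem~\ref{T:frugal} shows that the price of admissibility never has a larger order than this.

\begin{corollary}\label{C:tight}
For $2\le r\le N$, the best factor attainable for width $r$ by an admissible operator, or by a DP-operator, is $\Theta(r^2)$. This holds for both notions of conservativeness, with or without randomisation. For unrestricted inputs, the least $\rho$ for which a deterministic admissible operator, or DP-operator, is $\rho$-conservative is exactly $\binom N2$.
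\end{corollary}
\begin{proof}
For the first claim use Theorem~\ref{T:frugal}, and Theorem~\ref{T:price}(2) with width $\min(r,N/2)$. For the second use Proposition~\ref{P:marking}, and Theorem~\ref{T:price}(1) with $r=N-1$.
\end{proof}

\section{The Need for Enriched States}\label{S:pos}
Frugal revision stores more than an ordering. One might hope to avoid this by letting the models of each input advance a few places, so that the ordering itself records their progress. We now show that no rule of this kind has a factor independent of the language.

\begin{definition}
A DP-operator is \emph{positional} if it takes linear orderings to linear orderings, and the permutation of places that it performs on them depends only on the set of places occupied by the input.
\end{definition}

This covers every DP-operator whose states are orderings, which commutes with permutations of $V$, and which creates no ties. The last condition follows from (UR). Natural, restrained and lexicographic revision are all positional.

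\begin{theorem}\label{T:positional}
For all sufficiently large $N$, no positional operator is weakly $N^{1/44}$-conservative for width 3 from a state with a linear ordering.
\end{theorem}

The idea is as follows. The operator must let a world that satisfies input after input descend. It cannot tell such a world from a passing one, whose descent pushes other worlds up. We use the passing worlds to restore the useful ones to their starting places, so that the descents can be repeated for ever.

For the rest of this section suppose that a positional operator contradicts the theorem. Put $s=2\lceil N^{1/44}\rceil$, so that it is weakly $(s/2)$-conservative. Constants in $O(\cdot)$ are absolute. We name inputs by the places they occupy in the operator's current ordering. A \emph{move} is an input $\{2,p\}$ or $\{2,p,q\}$ with $s+2\le p<q$. Let $u$ and $v$ be the worlds initially in places 1 and 2.

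\begin{lemma}\label{L:move}
A move swaps places 1 and 2. Each other world of the input descends by at least 1 and fewer than $s$ places.
\end{lemma}
\begin{proof}
By (CR1) and (CR3) no world of the input is overtaken. Repeat for ever the three inputs consisting of the move, the singleton of $v$ and the singleton of $u$. Restrained revision pays 2 per repetition, so the move costs our operator at most $s$. One unit is spent on $u$ and $v$. Each other descent is thus less than $s$ and ends at place 3 or above, so places 1 and 2 are swapped.

If the world at $p$ or $q$ did not descend, repeating the move alone would give inputs with a common model. The operator would pay at every step, while $\optad$ would be bounded by Proposition~\ref{P:marking}.
\end{proof}

For a number $k\ge s$ fixed below, call the worlds initially in places $4s+1,\dots,4s+k$ \emph{tokens}, and all other worlds \emph{holes}. The \emph{configuration} is the set of places occupied by tokens. An \emph{exchange} alters the configuration by interchanging the statuses, token or hole, of two adjacent places above $4s$. Transferring one token over a distance $D$ in the configuration takes at most $D$ exchanges.

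\begin{lemma}\label{L:exchange}
An exchange at places $p-1,p$ can be carried out by $O(s^2)$ moves whose net effect is confined to places $1,2,p-2,p-1,p$.
\end{lemma}
\begin{proof}
Ignore places 1 and 2. By Lemma~\ref{L:move} and (CR2), the move $\{2,l\}$ is a cyclic rotation $\gamma_l$ of an interval of between 2 and $s$ places with top $l$. Its inverse is a power of it with exponent less than $s$. Let $t$ be the bottom of the interval of $\gamma_p$. The supports of $\gamma_p$ and $\gamma_t$ meet in one point, so their commutator is a 3-cycle on places in $(p-2s,p]$.

Applying $\gamma_{l+1}$ raises the world at $l$ by one place, fixes the places above $l+1$, and lowers no world below $l$. So at most $6s$ moves carry the three places of the 3-cycle to $p$, $p-1$ and $p-2$, the highest being raised first. Conjugating by these moves gives a 3-cycle on $\{p-2,p-1,p\}$ in $O(s^2)$ moves. Its powers produce every pattern on these three places with the given number of tokens, including the required one.
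\end{proof}

Moves used for exchanges are called \emph{idle}, and their \emph{designated} world is the one in place 2, which is $u$ or $v$. All other moves below are \emph{working} moves, in which we designate a token of the input. The \emph{rival} is the course that always promotes the initial segment of the input, in its own ordering, that ends at the designated world. It is admissible by Lemma~\ref{L:promote}. A \emph{run} is a maximal stretch of idle moves, or of working moves with the same designated token.

\begin{lemma}\label{L:rival}
A run costs the rival $O(k)$, plus $O(1)$ per idle move. A stretch of moves in which at most $h\ge1$ tokens are designated costs it $O(hk)$, plus $O(h)$ per run, plus $O(1)$ per idle move.
\end{lemma}
\begin{proof}
The $4s+k$ initially lowest worlds include all designated ones. They therefore remain an initial segment for the rival, and every move costs it $O(k)$.

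Consider any stretch with at most $j$ designated worlds. The worlds promoted so far in the stretch form an initial segment, by Lemma~\ref{L:promote}. This set can grow only when a world is designated for the first time, and then by at most 3. So all but $j$ moves of the stretch cost $O(j)$ each.

With $j=2$, all but two moves of an idle run cost $O(1)$ each. In a working run each promoted set after the first is contained in its predecessor, so the moves after the first cost at most 3 together. Thus each run has at most two exceptional moves, and the first claim follows. For the second, bound the exceptional moves by taking $j=h+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:positional}]
Put
\[e=s^6,\qquad h=\ell=s^{12},\qquad g=sh\ell=s^{25},\qquad m=s^{31},\qquad L=\ell m,\qquad k=16esm.\]
Above place $4s$ lay out two intervals $X$ and $Y$ of $L$ places each, called \emph{zones}. Each zone has a \emph{depot} of $k$ places below it and another above it, separated from it by gaps of $3m$ places. All of these are disjoint. They fit into $3L=3s^{43}\le N$ places when $N$ is large. By initial exchanges put $k/4$ tokens into each depot. The tokens in a depot are kept packed at its bottom. We construct a cycle of moves that restores this configuration.

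\emph{Trades.} A \emph{pass} at $x$ follows one world from place $x$, including it in successive working moves, until it has descended at least $m$ places. This takes between $m/s$ and $m$ moves. For $x\in X$ and $y\in Y$, the \emph{trade} $(x,y)$ consists of $em$ moves $\{2,p,q\}$ that perform passes at $x$ and at $y$ simultaneously. Each side starts a new pass as soon as its previous one ends. Since the operator is positional, the places visited depend only on $(x,y)$. Let $n_X$ and $n_Y$ be the numbers of passes begun on the two sides. Both lie in $[e,es]$, so $f(x,y)=n_Y/n_X$ lies in $[1/s,s]$. Put
\[G(y)=\sum_{x\in X}f(x,y),\quad \kappa=\sum_{y\in Y}\frac1{G(y)},\qquad G'(x)=\sum_{y\in Y}\frac1{f(x,y)},\quad \kappa'=\sum_{x\in X}\frac1{G'(x)}.\]
Then $\kappa,\kappa'\in[1/s,s]$. For each $x$, the Cauchy-Schwarz inequality gives $\kappa^2/G'(x)\le\sum_yf(x,y)/G(y)^2$. Summing over $x$ yields $\kappa^2\kappa'\le\kappa$, that is,
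\begin{equation}\label{E:cs}\kappa\kappa'\le1.\end{equation}

\emph{Lifts.} A \emph{cluster} is a block of $m$ consecutive tokens, and its \emph{head} is the place just above it. Suppose $y$ is within $g$ of the head. With at most $g$ exchanges we can ensure that there is a hole at $y$, by bringing it down from the head if $y$ is inside the cluster. A pass at $y$, followed by at most $g$ exchanges, takes this hole below the cluster. The cluster has then risen one place. Call this a \emph{lift}.

\emph{Batches.} A \emph{batch} is a group of $h$ tokens taken from the upper depot of $X$. Choose one of the $m$ progressions $x_1>\dots>x_\ell$ of difference $m$ that partition $X$, and stack the batch upwards from $x_1$. For $i=1,\dots,\ell$, perform the trade $(x_i,y)$ exactly $\lfloor h/n_X\rfloor$ times. The passes at $x_i$ carry tokens of the batch, which are the designated worlds. The passes at $y$ are lifts of a cluster in $Y$.

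After each pass at $x_i$, $O(h)$ exchanges restack the waiting tokens upwards from $x_i$ and the finished ones upwards from $x_i-m$. By Lemma~\ref{L:exchange}, exchanges on one side do not disturb a pass under way on the other, and they do not mix the batch with other tokens. A pass left unfinished by a trade is completed by $O(m)$ exchanges. Fewer than $es$ tokens are left over at $x_i$, and they too are transferred by $O(m)$ exchanges each. At the end the batch is put in the lower depot of $X$.

The number of lifts made by the batch lies between $(h-es)\sum_if(x_i,y)$ and $g$. We choose a progression for which the sum is at least its average $G(y)/m$.

\emph{Lifting a cluster through a zone.} Take a cluster from the lower depot of $Y$ and place its head at the bottom of $Y$. While the head $y'$ is in $Y$, choose $y\in Y\cap[y',y'+g)$ maximising $G$, and send one batch through $X$. The head stays within $g$ of $y$ during this batch. For every batch but the last, the head leaves at least $(h-es)G(y)/m$ places, all lying in $Y\cap[y',y'+g)$. By the choice of $y$, these places contribute at least $(h-es)/m$ to $\kappa$. So the number of tokens sent down through $X$ is at most
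\[h\Bigl(1+\frac{\kappa m}{h-es}\Bigr)=\kappa m\,(1+O(s^{-5})).\]
The cluster is then put in the upper depot of $Y$. The same trades can be used with the roles of the zones interchanged. They then lift a cluster through $X$ while sending at most $\kappa'm(1+O(s^{-5}))$ tokens down through $Y$.

\emph{The cycle.} Lift $e$ clusters through $Y$, and then $e'=\lceil e\kappa\rceil\le es$ clusters through $X$. Put $B=(e+e')m\le k/8$. By (\ref{E:cs}), $e'\kappa'\le e+s$. So in each zone the number of tokens sent down exceeds the number lifted by at most $O(s^{-5}B)$. In particular no depot runs out. If more were sent down, return the excess by exchanges. If fewer were, send the difference down one at a time by working moves $\{2,p\}$. This restores the configuration.

\emph{Costs.} A trade costs the operator at least $em$ and makes at most $es$ lifts. The cycle makes at least $(e+e')L$ lifts, so it costs the operator at least $BL/s$.

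The cycle has $O(B/h)$ batches, $O(B\ell/e)$ trades and $O(B\ell s)$ passes. Its exchanges are as follows.
\begin{center}
\begin{tabular}{ll}
Transfers to and from depots & $O(Bk)$\\
Adjustments around passes & $O(B\ell s\cdot g)$\\
Unfinished passes & $O((B\ell/e)\cdot m)$\\
Left-over tokens & $O((B/h)\,\ell\cdot es\cdot m)$\\
Returning the excess & $O(s^{-5}B\cdot L)$
\end{tabular}
\end{center}
Each entry is $O(s^{-5}BL)$, so by Lemma~\ref{L:exchange} there are $O(s^{-3}BL)$ idle moves. Apply the second part of Lemma~\ref{L:rival} to the journey of each batch through its zone, which has $O(1)$ runs per pass. Apply the first part to the $O(B)$ remaining runs. The rival pays
\[O(s^{-3}BL+Bk+h\cdot B\ell s)=O(s^{-3}BL)\]
per cycle. When the cycle is repeated, the operator thus pays $\Omega(s^2)$ times as much as an admissible course. For large $N$ this contradicts the factor $s/2$.
\end{proof}

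\section{Choosing an Operator}\label{S:end}
Minimal change, applied to whole sequences, gives a criterion for choosing among admissible operators. It rules out both restrained and lexicographic revision. It is met, up to a constant factor, by an operator that lies between them at every step and decides for itself how far to go. The enriched states of this operator determine their own successors, so no further layer of enrichment is needed to iterate it. Theorem~\ref{T:positional} gives a quantitative form to Booth and Meyer's contention that a good choice needs more than an ordering, for operators that are symmetric and create no ties.

Several questions remain. We have not optimised the constants, and we do not know the exact factor for general bounded width. Theorem~\ref{T:positional} leaves open whether an operator on orderings could do better by storing information in ties or in the names of worlds. Frugal revision is defined semantically, with counters for every world. It would be valuable to have a compact representation of it, and to know whether its guarantee is compatible with the disjunction postulates (Disj1) and (Disj2) discussed by Booth and Meyer (2006). Finally, Corollary~\ref{C:tight} shows that a small factor requires some restriction on the inputs. Restrictions on their syntactic form, rather than on their number of models, are a natural next case.

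\section*{References}
\begin{description}
\item Alchourr\'on, C., G\"ardenfors, P., \& Makinson, D. (1985). On the logic of theory change. \emph{Journal of Symbolic Logic, 50}, 510--530.
\item Aravanis, T., Peppas, P., \& Williams, M.-A. (2019). Observations on Darwiche and Pearl's approach for iterated belief revision. In \emph{Proc.\ IJCAI 2019}.
\item Basiak, M., Bienkowski, M., \& Tatarczuk, A. (2023). An improved deterministic algorithm for the online min-sum set cover problem. arXiv:2306.17755.
\item Bienkowski, M., \& Mucha, M. (2023). An improved algorithm for online min-sum set cover. In \emph{Proc.\ AAAI 2023}, 6815--6822.
\item Booth, R., \& Chandler, J. (2017). The irreducibility of iterated to single revision. \emph{Journal of Philosophical Logic, 46}, 405--418.
\item Booth, R., \& Chandler, J. (2020). On strengthening the logic of iterated belief revision: Proper ordinal interval operators. \emph{Artificial Intelligence, 285}. arXiv:1807.09942.
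\item Booth, R., \& Meyer, T. (2006). Admissible and restrained revision. \emph{Journal of Artificial Intelligence Research, 26}, 127--151.
\item Booth, R., \& Meyer, T. (2011). How to revise a total preorder. \emph{Journal of Philosophical Logic, 40}, 193--238.
\item Boutilier, C. (1996). Iterated revision and minimal change of conditional beliefs. \emph{Journal of Philosophical Logic, 25}, 263--305.
\item Darwiche, A., \& Pearl, J. (1997). On the logic of iterated belief revision. \emph{Artificial Intelligence, 89}, 1--29.
\item Fiat, A., Karp, R., Luby, M., McGeoch, L., Sleator, D., \& Young, N. (1991). Competitive paging algorithms. \emph{Journal of Algorithms, 12}, 685--699.
\item Fotakis, D., Kavouras, L., Koumoutsos, G., Skoulakis, S., \& Vardas, M. (2020). The online min-sum set cover problem. In \emph{Proc.\ ICALP 2020}, article 51.
\item Fotakis, D., Kostopanagiotis, P., Nakos, V., Piliouras, G., \& Skoulakis, S. (2021). On the approximability of multistage min-sum set cover. In \emph{Proc.\ ICALP 2021}, article 65.
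\item Jin, Y., \& Thielscher, M. (2005). Iterated belief revision, revised. In \emph{Proc.\ IJCAI 2005}, 478--483.
\item Kemeny, J. (1959). Mathematics without numbers. \emph{Daedalus, 88}, 577--591.
\item Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. \emph{Machine Learning, 2}, 285--318.
\item Nayak, A. (1994). Iterated belief change based on epistemic entrenchment. \emph{Erkenntnis, 41}, 353--390.
\item Rott, H. (2012). Bounded revision: Two-dimensional belief change between conservative and moderate revision. \emph{Journal of Philosophical Logic, 41}, 173--200.
\item Sleator, D., \& Tarjan, R. (1985). Amortized efficiency of list update and paging rules. \emph{Communications of the ACM, 28}, 202--208.
\end{description}

\end{document}
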